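# On Voting Ensembles of t-wise Independent Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best and worst behavior of a $k$-of-$n$ vote when the performances of the members are given and any $t$ members err independently. The case $t=1$ imposes no independence and is the theorem of Matan and Rüger. We give one explicit formula for every $t$, every $k$ and arbitrary unequal performances. It determines the best-case performance and the worst-case failure probability up to a factor $C^t$, where $C$ is an absolute constant. It is exact for $t=1$. For each even $t$ it is asymptotically exact in the tail, under a Lindeberg-type condition.

**Keywords:** Ensembles, Majority Vote, Limited Independence, Fréchet Bounds, Tail Inequalities.

## 1 Introduction

Matan (1996) bounded the performance of a majority vote in terms of the performances of its members. His bounds allow the mistakes of the members to be coordinated in any way. They therefore give no credit to an ensemble in which every pair, or every group of $t$ members, errs independently.

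In this work we extend his theorem to all orders of independence. We prove a bound and show that, for every list of performances, some ensemble comes within a factor $C^t$ of it. To our knowledge, matching bounds for general $t$ were previously available only when all performances are equal. In that case symmetry reduces the question to polynomials in one variable. Our main tool replaces symmetry by an inequality for nonnegative polynomials on the cube that is uniform in the biases of the coordinates.

## 2 A Motivating Example

With unequal members, the available independence has to be divided between two uses.

**Example 1 (Two weak members)** Consider a unanimous vote of $n$ members, any four of which err independently. Two members have performance $1/n$ and the others have performance $1/2$. Matan's upper bound is $1/n$.

The standard bounds for limited independence use either the average product of at most four performances, or the second or fourth central moment of the number of correct votes. On any sub-ensemble, both are $\Omega(n^{-2})$.

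One can do better by combining them. Both weak members are correct with probability $n^{-2}$. Given this event, the other members are still pairwise independent, so by Chebyshev's inequality they are all correct with probability at most $1/(n-2)$. The performance is therefore $O(n^{-3})$.

The next section shows that this order is attained, and that a suitable combination of the two arguments is optimal, up to $C^t$, for every list of performances.

## 3 Performance Bounds on t-wise independent ensembles

Let $X_i\in\{0,1\}$ indicate that member $i$ classifies a random pattern correctly. Its *performance* is $g_i=\Pr(X_i=1)$. Members of performance 0 or 1 can be deleted after adjusting the threshold, so we assume $0<g_1\le\dots\le g_n<1$. Put
$$S=\sum_i X_i,\qquad \mu=\sum_i g_i,\qquad v_i=g_i(1-g_i).$$
For $k>n/2$, the $k$-of-$n$ classifier outputs a label that receives at least $k$ votes and otherwise abstains. Its performance is $g^n_k=\Pr(S\ge k)$.

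The ensemble is *$t$-wise independent* if any $t$ of the $X_i$ are independent. For $1\le k,t\le n$, let $U_t=U_t(g,k)$ be the maximum of $\Pr(S\ge k)$ over all such laws with means $g$. Every law on $\{0,1\}^n$ comes from an ensemble: take the cube as the domain, the constant 1 as the target, and the coordinates as the members. Counting errors in place of correct votes gives the second identity in
$$\max(g^n_k)=U_t(g,k),\qquad 1-\min(g^n_k)=U_t(1-g,\;n-k+1),\tag{1}$$
where $1-g$ is sorted in ascending order. It thus suffices to study $U_t$.

Our formula has two ingredients. The first is built from Matan's upper bound $R=R(k)$:
$$R=\min\Big(1,\ \min_{1\le m\le k}\frac1m\sum_{i=1}^{n-k+m}g_i\Big),\qquad 
\theta_j=\begin{cases}\max(R,\,g_{n-k+j})&j\le k\\ 1&j>k.\end{cases}\tag{2}$$
The second is a squared distance to the threshold $\kappa\le n$:
$$D(\kappa)=\min\Big\{\sum_i\frac{(y_i-g_i)^2}{v_i}\ :\ y\in[0,1]^n,\ \sum_i y_i\ge\kappa\Big\}.\tag{3}$$
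To compute it, define for $\lambda\ge0$
$$u_i(\lambda)=\min(\lambda,1/g_i),\qquad x_i(\lambda)=g_i+u_i(\lambda)v_i,$$
$$K(\lambda)=\sum_i x_i(\lambda),\qquad \Delta(\lambda)=\sum_i u_i(\lambda)^2v_i .$$
On $[0,1/g_1]$ the piecewise linear function $K$ increases strictly from $\mu$ to $n$. Let $\lambda(\kappa)$ be its inverse, with $\lambda(\kappa)=0$ for $\kappa\le\mu$. Lemma 1 below shows that $D(\kappa)=\Delta(\lambda(\kappa))$.

Finally, put
$$F_t=\min_{0\le b\le t/2}\ \theta_1\theta_2\cdots\theta_{t-2b}\ \frac{b!}{D(k-t)^b}.\tag{4}$$
Here $b$ is an integer. If $D(k-t)=0$, only the term $\theta_1\cdots\theta_t$ is used.

**Theorem 1** *There is an absolute constant $C$ such that, for all $n$, all performances $g$ and all $1\le k,t\le n$,*
$$C^{-t}F_t\ \le\ U_t\ \le\ e^{4t}F_t .\tag{5}$$

For $t=1$ we have $F_1=\theta_1=R$ by Lemma 2, and this is exactly $U_1$ (Rüger 1978; Matan 1996). For higher orders, the exponential factor disappears in the following limit.

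**Theorem 2** *Fix $t\ge2$ and let $s=\lfloor t/2\rfloor$. Consider any sequence of instances $(g,k)$ with $D(k)\to\infty$ and $\lambda(k)^2/D(k)\to0$. If $t$ is even, then*
$$U_t\sim F_t\sim \frac{s!}{D(k)^s}.\tag{6}$$
*If $t$ is odd, then $F_t\sim R\,s!/D(k)^s$ and $\frac14-o(1)\le U_t/F_t\le1+o(1)$.*

The hypotheses hold, for example, if $g_1$ stays away from 0 and $(k-\mu)/\sqrt n\to\infty$. Indeed $\lambda(k)\le1/g_1$, and $D(k)\ge4(k-\mu)^2/n$ by Cauchy–Schwarz.

### Preliminaries

From now on $E$ refers to fully independent $X_i$ with means $g_i$, and $\Pr_x$ refers to independent bits with means $x_i$. Functions on the cube are identified with multilinear polynomials, so $f(x)$ is the mean of $f$ under $\Pr_x$. Vectors are multiplied coordinatewise.

Call $f$ *feasible* if $\deg f\le t$ and $f\ge[S\ge k]$ on the cube, where brackets denote the indicator. Linear programming duality, as in Hailperin (1965), gives
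$$U_t=\min\{Ef: f\text{ feasible}\}.\tag{7}$$
We also use two classical facts.

- (Bernstein's growth bound) If a complex polynomial $P$ of degree at most $t$ has $|P|\le1$ on $[-1,1]$, then $|P(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^t\le(1+2|z|)^t$ for all $z\in\mathbb C$.
- (Jogdeo & Samuels 1968) A sum of independent bits whose mean is an integer has that integer as a median. By monotonicity, for every integer $m$,
$$\textstyle\sum_i x_i\ge m\quad\Longrightarrow\quad\Pr_x(S\ge m)\ge\frac12.\tag{8}$$

**Lemma 1** *For $\lambda\ge0$ and $y\in[0,1]^n$,*
$$\sum_i u_i(\lambda)(y_i-g_i)\ge\Delta(\lambda)+\lambda\Big(\sum_i y_i-K(\lambda)\Big),\tag{9}$$
$$\sum_i\frac{(y_i-g_i)^2}{v_i}\ge\Delta(\lambda)+2\lambda\Big(\sum_i y_i-K(\lambda)\Big).\tag{10}$$
*In particular $D(\kappa)=\Delta(\lambda(\kappa))$, attained at $y=x(\lambda(\kappa))$.*

**Proof** The left side of (9) minus the right side is $\sum_i(\lambda-u_i)(x_i-y_i)$. This is nonnegative because $u_i<\lambda$ forces $x_i=1$. For (10), sum the inequalities $(y_i-g_i)^2/v_i\ge2u_i(y_i-g_i)-u_i^2v_i$ and apply (9). Equality holds at $y=x(\lambda)$. ∎

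**Lemma 2**

*(a) For $0<r\le1$, we have $r\le R(k)$ if and only if $\sum_i\min(g_i,r)\ge kr$.*

*(b) $R(k)$ is nonincreasing in $k$, and $R(k)\ge g_{n-k+1}$.*

*(c) With $\lambda=\lambda(k)$, we have $\lambda R\le1\le(1+\lambda)R$. In particular $1+\lambda\le2/R$.*

**Proof** The sum in (a) equals $\min_{0\le j\le n}\big(jr+\sum_{i\le n-j}g_i\big)$. The terms with $j\ge k$ are at least $kr$, and the terms with $j=k-m$ give the conditions in (2). This proves (a), and (b) follows from it.

For (c), note that $\min(1,\lambda g_i)\le x_i(\lambda)\le\min(1,(1+\lambda)g_i)$. The right inequality and (a) give $R\ge1/(1+\lambda)$. If $\lambda R>1$, then
$$k\le\sum_i\min(1,g_i/R)<\sum_i\min(1,\lambda g_i)\le k,$$
where strictness comes from $\lambda g_1\le1$. This is impossible. ∎

The next lemma holds with the same constant for all $n$ and $g$. For $\zeta\in\mathbb C^n$ define the norm
$$\|\zeta\|=\max\Big(\max_i|\zeta_i|,\ \Big(\frac1t\sum_i|\zeta_i|^2v_i\Big)^{1/2}\Big).$$

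**Lemma 3** *Let $C_1=405e^3$. If $\deg f\le t$ and $\|\zeta\|\le1$, then*
$$|f(g+\zeta v)|\le C_1^t\,E|f|.$$
*Consequently, if $\|\zeta\|\le d$, the coefficient of $z^j$ in $f(g+z\zeta v)$ has modulus at most $C_1^td^jE|f|$.*

**Proof** Checking on monomials shows that, for every $\zeta\in\mathbb C^n$,
$$f(g+\zeta v)=E\Big[f(X)\prod_i\big(1+\zeta_i(X_i-g_i)\big)\Big].\tag{11}$$
We find directions in which the product is bounded on the whole cube, and then extrapolate.

Let $w$ be real with $|w_i|\le\frac12$ and $\sum w_i^2v_i\le t/4$. Put $\sigma_i=1$ if $g_i\le\frac12$ and $\sigma_i=-1$ otherwise. For $y\in[1,4]$ take $\zeta_i=\mathrm{i}w_i-y\sigma_iw_i^2$, where $\mathrm i=\sqrt{-1}$.

Suppose $g_i\le\frac12$, and write $q=1-g_i$. When $X_i=1$, the squared modulus of the $i$th factor in (11) is
$$(1-yw_i^2q)^2+w_i^2q^2\le1-yw_i^2q+w_i^2q\le1.$$
When $X_i=0$, it is
$$(1+yw_i^2g_i)^2+w_i^2g_i^2\le1+11w_i^2g_i\le1+22w_i^2v_i .$$
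The case $g_i>\frac12$ is the same with $1-X_i$ in place of $X_i$. Hence the product has modulus at most $\exp(11\sum w_i^2v_i)\le e^{3t}$.

The left side of (11) is a polynomial of degree at most $t$ in $y$. Mapping $[1,4]$ to $[-1,1]$ sends $0$ to $-5/3$, so Bernstein's bound gives
$$|f(g+\mathrm iwv)|\le(5e^3)^tE|f|.\tag{12}$$

Now let $\zeta$ be arbitrary with $\|\zeta\|\le1$. Inequality (12) applies to $w=(z_1\operatorname{Re}\zeta+z_2\operatorname{Im}\zeta)/4$ for all $z_1,z_2\in[-1,1]$. Extrapolate to $z_1=-4\mathrm i$ and then to $z_2=4$, where $\mathrm iw=\zeta$. Each step costs a factor $9^t$, which proves the first claim. The second is Cauchy's estimate on the disc $|z|\le1/d$. ∎

We now add $t$ bits of arbitrarily small mean and move them all the way to 1. Here nonnegativity is needed: it ensures that only even powers of $d$ appear in the bound.

**Lemma 4** *Let $a_1\ge\dots\ge a_t\ge2$. Let $Y_1,\dots,Y_t$ be bits with means $1/a_j$, independent of each other and of $X$. Suppose that $0\le u_i\le a_t\le d$ for all $i$ and that $\sum u_i^2v_i\le td^2$. If $f(Y,X)$ is nonnegative on the cube and has total degree at most $t$, then*
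$$f(\mathbf 1,\,g+uv)\le(64C_1)^t\,W\,Ef,\qquad W=\max_{0\le b\le t/2}a_1\cdots a_{t-2b}\,d^{2b}.$$

**Proof** We may assume $Ef=1$. For $T\subseteq\{1,\dots,t\}$ let $a_T=\prod_{j\in T}a_j$, and write
$$f=\sum_T f_T(X)\prod_{j\in T}Y_j,\qquad \deg f_T\le t-|T|.$$
The restriction $f(\mathbf 1_T,\cdot)=\sum_{T'\subseteq T}f_{T'}$ is nonnegative. Its mean is at most $2^ta_T$, since $\Pr(Y=\mathbf 1_T)\ge2^{-t}/a_T$. Inclusion-exclusion gives $E|f_T|\le4^ta_T$. By Lemma 3,
$$f_T(g+zuv)=\sum_{j\le t-|T|}\varphi_{T,j}z^j,\qquad|\varphi_{T,j}|\le Ma_Td^j,\qquad M=(4C_1)^t.\tag{13}$$
The value to be bounded is $\sum_{T,j}\varphi_{T,j}$, which has at most $4^t$ terms. It suffices to prove $\varphi_{T,j}\le4^tMW$ for each term.

If $j$ is even, then $a_Td^j\le W$. If $j$ is odd and $|T|+j<t$, then $a_Td^j\le a_Td^{j+1}\le W$. In both cases (13) is enough.

There remains the case of odd $j$ with $|T|+j=t$. For nonempty $T$ put $\alpha=\min_{l\in T}a_l$. The definition of $W$ gives
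$$a_Td^j\,\frac{a_t}{d}\le W,\qquad\text{and}\qquad a_Td^j\,\frac d\alpha\le W\quad\text{if }T\ne\emptyset.\tag{14}$$
If $T\neq\emptyset$ and $d\ge\alpha$, then (13) is again enough. Otherwise evaluate $f(\mathbf 1_T,\cdot)$ at $g-uv/a_t$. This point lies in $[0,1]^n$, so the value is nonnegative. Since $j$ is odd, $\varphi_{T,j}$ enters it with a minus sign. Therefore
$$\varphi_{T,j}\le M\sum a_{T'}\,d^j\,(d/a_t)^{j'-j},$$
where the sum is over $(T',j')\ne(T,j)$ with $T'\subseteq T$ and $j'\le t-|T'|$.

A term with $j'<j$ is at most $a_Td^j(a_t/d)\le W$. For a term with $j'\ge j$, the number $\ell=|T\setminus T'|$ satisfies $\ell\ge1$ and $j'-j\le\ell$. Such a term is at most $a_Td^j(d/\alpha)^\ell\le W$, by (14) and $d<\alpha$. The sum has at most $4^t$ terms, which completes the proof. ∎

### Proof of Theorem 1

Throughout this proof, $D=D(k-t)$.

**(Upper Bound)** For each $0\le c\le t$ we first construct a polynomial $q_c$ of degree at most $c$, with nonnegative coefficients, such that
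$$q_c\ge[S\ge k],\qquad Eq_c\le e^c\,\theta_1\cdots\theta_c.\tag{15}$$
If $c=0$ or $R=1$, take $q_c=1$. Otherwise let $m$ attain the minimum in (2). Put $S_j=\sum_{i\le n-k+j}X_i$, so that $S\ge k$ implies $S_j\ge j$, and $ES_m=mR$.

For $c\le m$ take $q_c=\binom{S_m}{c}/\binom mc$. Then
$$Eq_c\le\frac{(mR)^c}{c!\,(m/c)^c}\le(eR)^c.$$
For $m<c\le k$ take $q_c=\binom{S_c}{c}$. Then
$$Eq_c\le R^c\prod_{i\le n-k+c}(1+g_i/R)\le(eR)^m\prod_{j=m+1}^c2\theta_j .$$
For $c>k$ take $q_c=q_k$. Since $\theta_j\ge R$, this proves (15). Taking $c=t$ handles the term $b=0$ of (4).

Now let $b\ge1$ and $D>0$, so that $k-t>\mu$. Put $c=t-2b$ and $\lambda=\lambda(k-t)$. We show that
$$U_t\le e^{3t}\,\theta_1\cdots\theta_c\,(t/D)^b.\tag{16}$$
This suffices because $t^b\le e^tb!$.

Suppose first that $D\le t\lambda^2$. For $j\le t$, Lemma 2 gives $\theta_j\le R(k-t)\le1/\lambda\le\sqrt{t/D}$. Thus $q_t$ already proves (16).

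Suppose next that $D>t\lambda^2$, and let $L=\sum_iu_i(\lambda)(X_i-g_i)$. By (9), $S\ge k$ implies $L\ge D$. Hence $q_c\,(L/D)^{2b}$ is feasible. Put $\tau=\sqrt{t/D}$, so that $\tau u_i\le1$.

Condition on the event that a given monomial of $q_c$ equals 1. The fixed coordinates contribute at most $t$ to $|\tau L|$. For the other coordinates use $e^y\le1+y+y^2$ for $|y|\le1$. It follows that the conditional mean of $\cosh(\tau L)$ is at most $e^{t+\tau^2D}=e^{2t}$. The conditional mean of $L^{2b}$ is therefore at most
$$(2b)!\,\tau^{-2b}e^{2t}\le(tD)^be^{2t}.$$
Summing over the monomials and applying (15) proves (16).

**(Lower Bound)** Let $f$ be feasible. By (7), we must show $Ef\ge C^{-t}F_t$.

*Step 1: blocks.* We form disjoint sets of members $B_1,\dots,B_k$ with $\sum_{i\in B_j}g_i\ge\theta_j/2$. If $g_{n-k+j}\ge R/2$, take $B_j=\{n-k+j\}$.

The remaining indices are $j=1,\dots,\ell$ for some $\ell\ge0$, and they have $\theta_j=R$. If $\ell\ge1$, exactly $k-\ell$ members have performance at least $R/2$. By Lemma 2(a), the performances of the others sum to at least $\ell R$. Each is below $R/2$, so we can greedily form $\ell$ blocks from them, each with sum in $[R/2,R)$.

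*Step 2: replacing $t$ blocks by bits.* Put $a_j=3/\theta_j$ for $j\le t$. Block $B_j$ contains a correct member with probability at least $1-e^{-\theta_j/2}\ge1/a_j$. For $j\le\min(t,k)$, multiply the indicator of this event by an independent coin to obtain a bit $Y_j$ of mean exactly $1/a_j$. For $k<j\le t$, let $Y_j$ be an independent bit of mean $1/a_j$.

Let $J$ be the set of members outside the first $\min(t,k)$ blocks, and define
$$\tilde f(Y,X_J)=E[f\mid Y,X_J].$$
The conditional mean of a monomial has one affine factor in $Y_j$ for each replaced block that the monomial meets. Hence $\deg\tilde f\le t$. Moreover $\tilde f\ge0$, $E\tilde f=Ef$, and
$$\tilde f(\mathbf 1,X_J)\ge\Big[\sum_{i\in J}X_i\ge k-t\Big].\tag{17}$$

*Step 3: the other members.* Put $d^2=3\max(D/t,a_t^2)$. We find a vector $u$, indexed by $J$, that meets the hypotheses of Lemma 4 and has $\sum_J(g_i+u_iv_i)\ge k-t$.

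If $k-t\le\sum_Jg_i$, take $u=0$. Otherwise let $R_J,\lambda_J,D_J$ be the quantities $R,\lambda,D$ of the sub-ensemble $J$ at threshold $k-t$, and take $u=u(\lambda_J)$. The set $J$ contains $B_{t+1},\dots,B_k$, so Lemma 2(a) gives $R_J\ge\theta_{t+1}/2$. By Lemma 2(c),
$$u_i\le\lambda_J\le2/\theta_{t+1}\le a_t.$$

To bound $D_J$, let $y=x(\lambda(k-t))$ be the minimizer in (3) for the full ensemble. We have $y_i\le(1+\lambda(k))g_i\le2g_i/R$. Each block is a singleton or has $g$-sum below $R$, so its $y$-sum is at most 2. Thus $\sum_Jy_i\ge(k-t)-2t$. Applying (10) to $J$ gives $D\ge D_J-4t\lambda_J$. Since $a_t\ge3$,
$$\sum_Ju_i^2v_i=D_J\le D+4ta_t\le td^2 .$$

*Step 4: conclusion.* By (17), (8) and Lemma 4,
$$\tfrac12\le\tilde f(\mathbf 1,g_J+uv_J)\le(64C_1)^t\,W\,Ef.$$
Using $a_1\cdots a_{t-2b}\,a_t^{2b}\le a_1\cdots a_t$ and $b!\le t^b$, we obtain
$$W\le3^{t/2}\max_b\ a_1\cdots a_{t-2b}(D/t)^b\le6^t/F_t.$$
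The theorem follows with $C=768\,C_1$. ∎

### Proof of Theorem 2

Let $G$ be standard normal with density $\phi$. Let $H_j$ be the monic Hermite polynomials, so that $EH_s(G)^2=s!$. Gauss quadrature (Szegő 1975, §3.4) states that for every polynomial $P$ of degree at most $2s-1$, the mean $EP(G)$ is a fixed convex combination of the values of $P$ at the zeros of $H_s$, which are real.

**Lemma 5** *Along a sequence of instances, let $w$ be real with $\sum w_i^2v_i=1$ and $\varepsilon=\max|w_i|\to0$. Let $f\ge0$ on the cube, with $\deg f\le t$ and $Ef=1$. Write $\varphi(z)=f(g+zwv)=\sum_j\varphi_jz^j$. Then all $\varphi_j$ are $O(1)$, and $\varphi_{2s}\le1/s!+o(1)$.*

**Proof** Lemma 3 gives boundedness. It therefore suffices to treat a subsequence on which each $\varphi_j$ has a limit $\varphi_j^*$. Let $Z=\sum w_i(X_i-g_i)$. For fixed real $y$, multilinearity gives
$$E[fe^{\mathrm iyZ}]=E[e^{\mathrm iyZ}]\;f(g+\zeta v),\qquad\zeta_i=\frac{e^{\mathrm iyw_i}-1}{1+g_i(e^{\mathrm iyw_i}-1)}=\mathrm iyw_i+O(w_i^2).$$
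In particular $\|\zeta-\mathrm iyw\|=O(\varepsilon)$. By the coefficient bound in Lemma 3, the map $\zeta\mapsto f(g+\zeta v)$ is bounded on each ball of fixed radius, uniformly in the instance. By Cauchy's estimate it is also uniformly Lipschitz on each such ball. The central limit theorem now yields
$$E[fe^{\mathrm iyZ}]\to e^{-y^2/2}\sum_j\varphi_j^*(\mathrm iy)^j .$$
The left side is a characteristic function. The right side is the Fourier transform of $P\phi$, where $P=\sum_j\varphi_j^*H_j$. By Lévy's continuity theorem and uniqueness of Fourier transforms, $P\ge0$ on $\mathbb R$ and $EP(G)=1$.

A nonnegative polynomial has even degree, so $P-\varphi_{2s}^*H_s^2$ has degree at most $2s-1$. It is nonnegative at the zeros of $H_s$. Quadrature gives $1-\varphi_{2s}^*\,s!\ge0$. ∎

We turn to the theorem, and now write $D=D(k)$ and $\lambda=\lambda(k)$. By (10), $D-2t\lambda\le D(k-t)\le D$, so $D(k-t)\sim D$. Also $\theta_j^2D\ge D/(1+\lambda)^2\to\infty$. The minimum in (4) is thus eventually attained at $b=s$, which gives the stated asymptotics of $F_t$.

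**(Upper Bound)** Take $w=u(\lambda)/\sqrt D$ and $Z$ as above. By (9), $S\ge k$ implies $Z\ge\sqrt D$. Hence $H_s(Z)^2/H_s(\sqrt D)^2$ is feasible once $D$ is large. The variable $Z$ is asymptotically normal and has bounded exponential moments, so $EH_s(Z)^2\to s!$. This gives $U_t\le(1+o(1))\,s!/D^s$.

For odd $t$, multiply this polynomial by $q_1=S_m/m$, whose mean is $R$. Fixing one coordinate to 1 changes $Z$ by at most $\max w_i\to0$. So the conditional mean of $H_s(Z)^2$ tends to $s!$ uniformly in that coordinate, and we gain the factor $R$.

**(Lower Bound, odd $t$)** Let $f$ be optimal in (7), and apply Lemma 5 to $f/U_t$ with the same $w$. Put $B=\sqrt D/\lambda$, which tends to infinity. Since $g-Bwv\in[0,1]^n$, we have $\varphi(-B)\ge0$. Therefore $\varphi_t\le(1/s!+o(1))/B$. By (8),
$$\tfrac12\le f(x(\lambda))=U_t\,\varphi(\sqrt D)\le(1+o(1))\,U_t\,(1+\lambda)D^s/s!.$$
The claim follows from $1+\lambda\le2/R$.

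**(Lower Bound, even $t$)** To avoid the factor $\frac12$ in (8), we increase $\lambda$. Fix $\gamma>0$ and put $\Lambda=((1+\lambda)\sqrt D)^{1/2}$. Then $\Lambda/(1+\lambda)\to\infty$ and $\Lambda^2/D\to0$. Let $\lambda'$ be the largest number in $[\lambda,\Lambda]$ with $\Delta(\lambda')\le(1+\gamma)D$. Put $x'=x(\lambda')$ and $N=\{i:\lambda'g_i<1\}$, so that $x_i'=1$ outside $N$. We claim that $\Pr_{x'}(S<k)\to0$.

If $\lambda'<\Lambda$, then $\Delta(\lambda')=(1+\gamma)D$. Inequality (10) at $\lambda'$, with $y=x(\lambda)$, gives $K(\lambda')-k\ge\gamma D/(2\lambda')$. Under $\Pr_{x'}$ the variance of $S$ is at most
$$(1+\lambda')\sum_Nv_i\le(1+\lambda')\Delta(\lambda')/\lambda'^2.$$
By Chebyshev's inequality, $\Pr_{x'}(S<k)\le4(1+\gamma)(1+\Lambda)/(\gamma^2D)\to0$.

If $\lambda'=\Lambda$, let $\ell=k-(n-|N|)$ be the number of correct votes needed from $N$. We may assume $\ell\ge1$. We have $\ell\le\sum_Nx_i(\lambda)\le(1+\lambda)\sum_Ng_i$, while $x_i'\ge\Lambda g_i$ on $N$. Thus $\mu'=\sum_Nx_i'$ satisfies $\mu'/\ell\to\infty$. Chebyshev's inequality gives $\Pr_{x'}(S<k)\le\mu'/(\mu'-\ell)^2\to0$. This proves the claim.

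Let $f$ be optimal in (7), and apply Lemma 5 to $f/U_t$ with $w=u(\lambda')/\sqrt{\Delta(\lambda')}$. This is allowed because $\max w_i\le\Lambda/\sqrt D\to0$. We get
$$1-o(1)\le f(x')=U_t\,\varphi\big(\sqrt{\Delta(\lambda')}\big)\le(1+o(1))\,U_t\,(1+\gamma)^sD^s/s!.$$
Since $\gamma$ is arbitrary, (6) follows. ∎

## 4 Examples & Ramifications

**Example 2 (Unanimity)** For $k=n$ we have $\theta_j=g_j$. In Example 1, $D(n-4)\sim n$, so the three terms of $F_4$ have orders $n^{-2}$, $n^{-3}$ and $n^{-2}$. The best performance is therefore $\Theta(n^{-3})$.

If instead all performances stay away from 0 and 1, Theorem 2 gives, for fixed $s$,
$$U_{2s}(g,n)\sim s!\Big(\sum_i\frac{1-g_i}{g_i}\Big)^{-s}.$$

**Example 3 (Simple majority with two kinds of members)** Suppose that 40% of the members perform at 80% and the rest at 99%. By (1), we apply the theorems to the error rates, and we let $n\to\infty$. The minimizer in (3) equals 1 on the first group and tends to $1/6$ on the second. This gives $D/n\to3.087\ldots$.

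- With no independence, the worst-case error tends to 6%.
- With 4-wise independence, it is asymptotic to $2/D^2\approx0.21/n^2$. The same Hermite polynomial applied to the unweighted number of errors gives only about $0.33/n^2$.
- With 5-wise independence the order is still $n^{-2}$, but the constant is multiplied by a factor between $0.015-o(1)$ and $0.06+o(1)$.

**Example 4 (Special majorities)** For $t=1$, identity (1) reads
$$\min(g^n_k)=\max\Big(0,\ \max_{1\le m\le n-k+1}\frac1m\Big(\sum_{i=n-k-m+2}^ng_i-(k-1)\Big)\Big).$$
This agrees with Equation 5 of Matan (1996) when $n=2k-1$. For larger $k$ that equation needs the change of threshold made in (1). For instance, at $k=n$ it returns $g_n$, although a unanimous vote cannot perform better than $g_1$.

## 5 Related work

The formula $U_1=R$ goes back to Rüger (1978), and Matan (1996) obtained it for voting ensembles. Kuncheva et al. (2003) relate the extreme cases to pairwise dependence when the performances are equal.

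The standard upper bounds under limited independence are those of Schmidt, Siegel & Srinivasan (1995) and Bellare & Rompel (1994). Skorski (2022) finds the largest moments compatible with a given total variance, up to a constant raised to the order of the moment. These results do not show that a tail probability is attained for prescribed means.

The closest work on unequal means is Ramachandra & Natarajan (2023). They find $U_2(g,1)$ exactly and give upper bounds on $U_2(g,k)$ that exploit the ordering of the means and are tight in special cases. For general $t$ they treat equal means. Natarajan, Ramachandra & Tan (2023) treat $t=n-1$.

For equal means and $k=n$, Benjamini, Gurel-Gurevich & Peled (2012) give an upper bound. Peled, Yadin & Yehudayoff (2011) match it within $e^{O(t)}$ for $t$ up to a constant multiple of the variance, and with a smaller loss than ours when $t$ is small. Berend et al. (2024) give exact expressions in this case. For means $1/2$ and $t\le(n/9)^{1/3}$, Derksen et al. (2024) match the moment bound at general thresholds, extending Bun & Steinke (2015). Theorem 1 needs no restriction on the means, the threshold or the order.

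Several ideas in our proofs come from earlier work. The polynomials $q_c$ are the symmetric functions of Schmidt, Siegel & Srinivasan, applied to Matan's sub-ensembles. The distance $D$ is the one in the multivariate Chebyshev inequality of Marshall & Olkin (1960). Benjamini, Gurel-Gurevich & Peled use the classical moment problem, and reduce odd orders to even ones by fixing one bit. Bounding a dual polynomial near the mean and then extrapolating is the strategy of Bun & Steinke and of Derksen et al., who work in one variable after symmetrizing. Complex parameters are combined with polynomial extrapolation on the cube by Eskenazis & Ivanisvili (2020). The steps that we add, in order to dispense with symmetry, are Lemmas 3 and 4 and the block reduction.

## 6 Discussion

We have described the extremes of a $k$-of-$n$ vote for arbitrary performances and any order of independence. Formula (4) can be read as a budget. One degree of independence buys the next factor $\theta_j$, and two degrees buy a factor of roughly $t/D$. Up to $C^t$, no other use of the information does better.

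Some questions remain. We have not optimized $C$, so the lower bound of Theorem 1 is a statement about orders of magnitude. The estimates are multiplicative in $U_t$ and do not determine $1-U_t$ when $U_t$ is close to 1. The constant in Theorem 2 for odd $t$ is found only within a factor of 4. Finally, the extremal ensembles are obtained by duality, and an explicit construction would be of interest.
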